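# A Short Proof of the Sarsilmaz–Yucelen Conditions for Cooperative Output Regulation

Claude

*Autonomous unpublished manuscript*

***Abstract*** — This paper gives a short proof of a theorem of Sarsilmaz and Yucelen on heterogeneous linear time-invariant agents over a fixed directed graph. Let every agent carry a $p$-copy internal model of a matrix $A_0$ with no eigenvalue in the open left half-plane, let the closed-loop matrix be Hurwitz, and let the exogenous signal $\omega$ have a bounded mismatch $\dot\omega-A_0\omega$. The theorem states that the tracking errors are then ultimately bounded, and that they tend to zero if the mismatch does. First, we derive it from one matrix identity, without regulator equations or any result on graphs. Second, we verify the accompanying agent-wise $H_\infty$ stability test by an eigenvector argument. These two steps yield all five theorems of the original paper, covering its three control laws.

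***Keywords*** — Cooperative output regulation; internal model; minimal polynomial; small gain

## 1 Introduction

In cooperative output regulation, a network of agents must follow a leader and reject disturbances although only some agents observe the leader. One solution equips each agent with an internal model [2], [3], driven by relative output measurements. For agents that differ in dynamics and dimension, this design was studied by Huang and Ye [4] and by Adib Yaghmaie, Lewis, and Su [5].

Sarsilmaz and Yucelen [1] extended the theory to exogenous signals that obey the modeled dynamics only up to a bounded mismatch. Their results, numbered here as in the arXiv version, are of two kinds:

- **Global conditions.** The main result (Theorem 1) and its output feedback versions (Theorems 3 and 4) say that closed-loop stability implies regulation. The proof solves a Sylvester equation and shows, through the proof of Lemma 1.27 in [6], that the solution annihilates the virtual error. It then passes to the true error by a nonsingularity theorem for diagonally dominant matrices [7]. The recent discrete-time treatment [8] has the same three steps.
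- **Local conditions.** Theorems 2 and 5 deduce closed-loop stability from one $H_\infty$ inequality per agent. Their proof invokes a small-gain theorem of [4], after correcting its hypotheses and extending a spectral radius inequality on which it depends.

### 1.1 Contributions

We prove all five theorems with no additional hypothesis. The argument is simpler than the one above in the following respects:

- The three steps behind the global conditions are replaced by the single identity (12), which is read off from the companion form of the internal model. No matrix equation is solved, and no steady state is constructed.
- The same identity shows that the graph coupling matrix is nonsingular. Hence no graph lemma is needed, and the spanning tree hypothesis of [1] need not be assumed.
- The local conditions are checked directly on an eigenvector. Stabilizability and detectability of realizations, which made the correction of [4] necessary, do not enter.

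Several ingredients are classical. Applying the annihilating differential operator of the exosystem to a control loop is the "error-space" method of servomechanism theory [9], [10]. A recent use of it, along a steady state obtained from a Sylvester equation, is in [11]. That method does not apply directly here, since it requires higher derivatives of $\omega$, which need not exist. We therefore differentiate only along auxiliary smooth solutions and keep the resulting identity between constant matrices.

Evaluating an annihilating polynomial at another matrix is likewise a known way to solve Sylvester equations [12] (see also [13]). Comparison with a nonnegative gain matrix is standard for large-scale systems [14], so we claim no novelty for the principle behind Lemma 2. The contribution is the proof of Lemma 1, in which one identity gives both the error dynamics and the invertibility of the coupling.

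### 1.2 Organization

Section 2 lists the textbook facts that we use, and Section 3 states the problem. Section 4 contains the complete proofs. Section 5 gives two examples, and Section 6 concludes. The appendices, on which no theorem depends, recover the regulator equations and the graph conditions of [1].

## 2 Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\rho(\cdot)$ for the spectral radius, and $\otimes$ for the Kronecker product. Inequalities between vectors are entrywise. If $A$ is Hurwitz, then $\|\exp(At)\|$ decays exponentially. If $\rho(Q)<1$, then $Q^k\to0$.

For $g(s)=C(sI-A)^{-1}B$ with $A$ Hurwitz, $\|g\|_\infty\triangleq\sup_{\operatorname{Re}s\ge0}\|g(s)\|$. By the maximum modulus principle, this equals the supremum over the imaginary axis.

The followers are indexed by $\mathcal N=\{1,\dots,N\}$. The weight $a_{ij}\ge0$ is positive when follower $i$ receives information from follower $j$, and $a_{ii}=0$. The weight $k_i\ge0$ is positive when follower $i$ observes the leader. Let $d_i\triangleq\sum_j a_{ij}$. We take $d_i+k_i>0$ throughout, since the control laws are otherwise undefined. This holds whenever there is a spanning tree rooted at the leader. Define

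$$
P_{ij}\triangleq\frac{a_{ij}}{d_i+k_i},\qquad \mathcal W\triangleq(I_N-P)\otimes I_p .
$$

The nonnegative matrix $P$ is denoted by $\mathcal{FA}$ in [1].

**Definition 1.** Let $\varphi$ be the minimal polynomial of $A_0$. A pair $(G_1,G_2)$ is a *$p$-copy internal model* of $A_0$ if $G_1=\operatorname{diag}(\beta_1,\dots,\beta_p)$ and $G_2=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$, where each $(\beta_l,\sigma_l)$ is a controllable single-input pair and each $\beta_l$ has characteristic polynomial $\varphi$.

Write $\varphi(s)=s^r+\alpha_{r-1}s^{r-1}+\dots+\alpha_0$. After a linear change of coordinates, each block $\dot\zeta=\beta_l\zeta+\sigma_lv$ takes the controllable companion form (e.g., see [15])

$$
\dot\theta_1=\theta_2,\quad\dots,\quad\dot\theta_{r-1}=\theta_r,\quad \dot\theta_r=-\alpha_0\theta_1-\dots-\alpha_{r-1}\theta_r+v .
$$

Thus $\theta_1$ is a nonzero linear function of $\zeta$ that satisfies

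$$
\varphi(\mathrm d/\mathrm dt)\,\theta_1=v. \tag{1}
$$

## 3 Problem Formulation

The setting is that of [1]. Agent $i\in\mathcal N$ has state $x_i\in\mathbb R^{n_i}$, input $u_i\in\mathbb R^{m_i}$, and tracking error $e_i\in\mathbb R^p$, with

$$
\dot x_i=A_ix_i+B_iu_i+E_i\omega,\qquad e_i=C_ix_i+D_iu_i-R\omega. \tag{2}
$$

The signal $\omega(t)\in\mathbb R^q$ collects the reference and the disturbances. From relative measurements, agent $i$ forms the virtual error

$$
e_{\mathrm vi}=e_i-\mu_i,\qquad \mu_i\triangleq\sum_jP_{ij}e_j. \tag{3}
$$

A signal without its agent index denotes the stacked vector, so $e_{\mathrm v}=\mathcal We$. Every controller contains the compensator

$$
\dot z_i=G_{1i}z_i+G_{2i}e_{\mathrm vi}, \tag{4}
$$

and is completed in one of three ways.

**1) Dynamic State Feedback.** The input is

$$
u_i=K_{1i}x_i+K_{2i}z_i. \tag{5}
$$

**2) Dynamic Output Feedback with Local Measurement.** The agent measures $y_{\mathrm mi}=C_{\mathrm mi}x_i+D_{\mathrm mi}u_i$ and uses

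$$
u_i=K_{1i}\hat x_i+K_{2i}z_i,\qquad
\dot{\hat x}_i=A_i\hat x_i+B_iu_i+H_i(y_{\mathrm mi}-C_{\mathrm mi}\hat x_i-D_{\mathrm mi}u_i). \tag{6}
$$

**3) Dynamic Output Feedback.** The agent measures only $e_{\mathrm vi}$ and uses

$$
u_i=K_{1i}\hat x_i+K_{2i}z_i,\qquad
\dot{\hat x}_i=A_i\hat x_i+B_iu_i+L_i(e_{\mathrm vi}-C_i\hat x_i-D_iu_i). \tag{7}
$$

The following are Assumptions 1, 2, and 6 of [1].

**Assumption 1.** Every eigenvalue of $A_0\in\mathbb R^{q\times q}$ has nonnegative real part.

**Assumption 2.** The signal $\omega$ is continuous with a piecewise continuous derivative. For some $\kappa>0$, the mismatch $\Delta\triangleq\dot\omega-A_0\omega$ satisfies $\|\Delta(t)\|\le\kappa$ for all $t\ge0$.

**Assumption 3.** Each pair $(G_{1i},G_{2i})$ is a $p$-copy internal model of $A_0$.

**Definition 2.** A control law *solves the regulation problem* if:

*a)* The closed-loop system matrix is Hurwitz.

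*b)* There is $b>0$ such that, from every initial state, $\|e_i(t)\|\le b$ for all $i\in\mathcal N$ and all sufficiently large $t$.

*c)* If $\Delta(t)\to0$, then $e(t)\to0$ from every initial state.

The stabilizability, detectability, and transmission zero assumptions listed in [1] serve there to guarantee that locally stabilizing gains exist. They are not hypotheses of its theorems, and we do not use them.

## 4 Solvability of the Problem

We first prove two lemmas and then apply them to each control law. In all three cases the closed loop has the form

$$
\dot\eta=A_{\mathrm c}\eta+B_{\mathrm c}\omega,\qquad e=C_{\mathrm c}\eta+D_{\mathrm c}\omega, \tag{8}
$$

where $z_1,\dots,z_N$ are disjoint subvectors of $\eta$, and the corresponding rows of the state equation are (4) with $e_{\mathrm v}=\mathcal We$. The first lemma uses nothing else about the agents, the controllers, or the square matrix $\mathcal W$.

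**Lemma 1.** *Consider any system (8) with this structure, and let Assumptions 1–3 hold. If $A_{\mathrm c}$ is Hurwitz, then $\mathcal W$ is nonsingular and properties b) and c) of Definition 2 hold.*

*Proof.* Apply (1) to each of the $Np$ blocks in (4). This gives a constant matrix $S$ such that every smooth pair $(\eta,\omega)$ satisfying (8) also satisfies

$$
\varphi(\mathrm d/\mathrm dt)\,S\eta=\mathcal We. \tag{9}
$$

The $Np$ rows of $S$ are nonzero and have disjoint supports, so $S$ has rank $Np$.

With $\chi\triangleq[\eta^{\mathrm T},\omega^{\mathrm T}]^{\mathrm T}$, the state equation and the definition of $\Delta$ read

$$
\dot\chi=M\chi+\begin{bmatrix}0\\ \Delta\end{bmatrix},\qquad
M\triangleq\begin{bmatrix}A_{\mathrm c}&B_{\mathrm c}\\0&A_0\end{bmatrix}. \tag{10}
$$

Since $M$ is block triangular and $\varphi(A_0)=0$, there is a matrix $Y$ with

$$
\varphi(M)=\begin{bmatrix}\varphi(A_{\mathrm c})&Y\\0&0\end{bmatrix}. \tag{11}
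$$

For arbitrary $\chi_0$, the function $\exp(Mt)\chi_0$ is a smooth pair satisfying (8), and differentiation acts on it as multiplication by $M$. Evaluating (9) on these functions at $t=0$ gives

$$
\boxed{\;\mathcal W\begin{bmatrix}C_{\mathrm c}&D_{\mathrm c}\end{bmatrix}=S\begin{bmatrix}\varphi(A_{\mathrm c})&Y\end{bmatrix}.\;} \tag{12}
$$

By Assumption 1, no root of $\varphi$ is an eigenvalue of the Hurwitz matrix $A_{\mathrm c}$, so $\varphi(A_{\mathrm c})$ is nonsingular. Hence $\mathcal WC_{\mathrm c}=S\varphi(A_{\mathrm c})$ has rank $Np$, and $\mathcal W$ is nonsingular.

Now return to the actual signal $\omega$ and put $\psi\triangleq\varphi(A_{\mathrm c})\eta+Y\omega$, so that $\varphi(M)\chi=[\psi^{\mathrm T},0]^{\mathrm T}$. Multiplying (10) by $\varphi(M)$, which commutes with $M$, and using (12), we obtain

$$
\dot\psi=A_{\mathrm c}\psi+Y\Delta,\qquad e=\mathcal W^{-1}S\psi. \tag{13}
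$$

Thus the error is the output of a stable system driven by the mismatch alone. With $h(t)\triangleq\mathcal W^{-1}S\exp(A_{\mathrm c}t)Y$,

$$
e(t)=\mathcal W^{-1}S\exp(A_{\mathrm c}t)\psi(0)+\int_0^th(\tau)\Delta(t-\tau)\,\mathrm d\tau .
$$

The first term tends to zero, and the integrand is dominated by the integrable function $\kappa\|h(\tau)\|$. Therefore b) holds for every $b>\kappa\int_0^\infty\|h(\tau)\|\,\mathrm d\tau$, and c) follows by dominated convergence. $\blacksquare$

The second lemma provides property a).

**Lemma 2.** *Consider the interconnection*

$$
\dot\xi_i=\tilde A_i\xi_i+\tilde B_i\mu_i,\qquad e_i=\tilde C_i\xi_i,\qquad \mu_i=\sum_jP_{ij}e_j,\qquad i\in\mathcal N, \tag{14}
$$

*and let $g_i(s)\triangleq\tilde C_i(sI-\tilde A_i)^{-1}\tilde B_i$. If $\tilde A_i$ is Hurwitz and $\|g_i\|_\infty\,\rho(P)<1$ for every $i$, then the system matrix of (14) is Hurwitz.*

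*Proof.* Suppose that $\xi\ne0$ is a complex eigenvector whose eigenvalue $\lambda$ has $\operatorname{Re}\lambda\ge0$, and define $e_i$ and $\mu_i$ from $\xi$ by (14). Then $\xi_i=(\lambda I-\tilde A_i)^{-1}\tilde B_i\mu_i$, so $e_i=g_i(\lambda)\mu_i$.

Let $\gamma\triangleq\max_i\|g_i\|_\infty$ and $\nu\triangleq[\|e_1\|,\dots,\|e_N\|]^{\mathrm T}$. The triangle inequality gives $\nu\le\gamma P\nu$. Since $\gamma P$ is nonnegative and $\rho(\gamma P)<1$, iteration gives $0\le\nu\le(\gamma P)^k\nu\to0$. Hence $e=0$, then $\mu=0$, and finally $\xi=0$, a contradiction. $\blacksquare$

### 4.1 Dynamic State Feedback

Let $A_{\mathrm g}$ be the system matrix of (2)–(5) in the state $(x,z)$. The main theorem of [1] is now immediate.

**Theorem 1.** *Under Assumptions 1–3, the control law (4), (5) solves the regulation problem whenever $A_{\mathrm g}$ is Hurwitz.*

*Proof.* Apply Lemma 1 with $A_{\mathrm c}=A_{\mathrm g}$. $\blacksquare$

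For the local condition, define

$$
A_{\mathrm fi}\triangleq\begin{bmatrix}A_i+B_iK_{1i}&B_iK_{2i}\\ G_{2i}(C_i+D_iK_{1i})&G_{1i}+G_{2i}D_iK_{2i}\end{bmatrix},\qquad
B_{\mathrm fi}\triangleq\begin{bmatrix}0\\-G_{2i}\end{bmatrix},
$$

$C_{\mathrm fi}\triangleq\begin{bmatrix}C_i+D_iK_{1i}&D_iK_{2i}\end{bmatrix}$, and $g_{\mathrm fi}(s)\triangleq C_{\mathrm fi}(sI-A_{\mathrm fi})^{-1}B_{\mathrm fi}$.

**Theorem 2.** *If $A_{\mathrm fi}$ is Hurwitz and $\|g_{\mathrm fi}\|_\infty\,\rho(P)<1$ for every $i\in\mathcal N$, then $A_{\mathrm g}$ is Hurwitz.*

*Proof.* Set $\omega=0$ and group the states as $\xi_i=(x_i,z_i)$. Then (2)–(5) is (14) with $(\tilde A_i,\tilde B_i,\tilde C_i)=(A_{\mathrm fi},B_{\mathrm fi},C_{\mathrm fi})$, and Lemma 2 applies. $\blacksquare$

**Remark 1.** Nothing is lost quantitatively. Appendix A shows that the constant $\kappa\int_0^\infty\|h(\tau)\|\,\mathrm d\tau$ is at most the one obtained in the proof of Theorem 1 in [1].

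**Remark 2.** The theorems of [1] also assume a spanning tree rooted at the leader. Under Assumptions 1 and 3, closed-loop stability forces such a tree to exist (see Appendix B). Omitting this hypothesis therefore removes a redundancy, but does not extend regulation to further graphs.

### 4.2 Dynamic Output Feedback with Local Measurement

Let $A_{\mathrm Hi}\triangleq A_i-H_iC_{\mathrm mi}$.

**Theorem 3.** *Under Assumptions 1–3, the control law (4), (6) solves the regulation problem whenever $A_{\mathrm g}$ and all the matrices $A_{\mathrm Hi}$ are Hurwitz.*

*Proof.* To find the closed-loop matrix, set $\omega=0$ and $\tilde x_i\triangleq\hat x_i-x_i$. Then $\dot{\tilde x}_i=A_{\mathrm Hi}\tilde x_i$, and $u_i$ differs from (5) by $K_{1i}\tilde x_i$. In the coordinates $(x,z,\tilde x)$, the matrix is therefore block upper triangular with diagonal blocks $A_{\mathrm g},A_{\mathrm H1},\dots,A_{\mathrm HN}$. It is Hurwitz, and Lemma 1 applies. $\blacksquare$

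### 4.3 Dynamic Output Feedback

Let $A_\eta$ be the system matrix of (2)–(4) and (7) in the state $(x,\hat x,z)$.

**Theorem 4.** *Under Assumptions 1–3, the control law (4), (7) solves the regulation problem whenever $A_\eta$ is Hurwitz.*

*Proof.* Apply Lemma 1 with $A_{\mathrm c}=A_\eta$. $\blacksquare$

For the local condition, define

$$
A_{\mathrm Fi}\triangleq\begin{bmatrix}A_i&B_iK_{1i}&B_iK_{2i}\\ L_iC_i&A_i+B_iK_{1i}-L_iC_i&B_iK_{2i}\\ G_{2i}C_i&G_{2i}D_iK_{1i}&G_{1i}+G_{2i}D_iK_{2i}\end{bmatrix},\qquad
B_{\mathrm Fi}\triangleq\begin{bmatrix}0\\-L_i\\-G_{2i}\end{bmatrix},
$$

$C_{\mathrm Fi}\triangleq\begin{bmatrix}C_i&D_iK_{1i}&D_iK_{2i}\end{bmatrix}$, and $g_{\mathrm Fi}(s)\triangleq C_{\mathrm Fi}(sI-A_{\mathrm Fi})^{-1}B_{\mathrm Fi}$.

**Theorem 5.** *If $A_{\mathrm Fi}$ is Hurwitz and $\|g_{\mathrm Fi}\|_\infty\,\rho(P)<1$ for every $i\in\mathcal N$, then $A_\eta$ is Hurwitz.*

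*Proof.* When $\omega=0$, the correction term in (7) equals $L_iC_i(x_i-\hat x_i)-L_i\mu_i$. With $\xi_i=(x_i,\hat x_i,z_i)$, the closed loop is thus (14) with $(\tilde A_i,\tilde B_i,\tilde C_i)=(A_{\mathrm Fi},B_{\mathrm Fi},C_{\mathrm Fi})$, and Lemma 2 applies. $\blacksquare$

## 5 Illustrative Examples

Consider a single integrator $\dot y_1=u_1$ and a double integrator $\ddot y_2=u_2$, with scalar errors $e_i=y_i-\omega$. Take $A_0=0$, $\dot z_i=e_{\mathrm vi}$, $a_{12}=a_{21}=1$, and $k_2=0$. Here $\varphi(s)=s$, so $\psi$ is simply the velocity of $\eta=(y_1,y_2,\dot y_2,z_1,z_2)$.

### 5.1 Example 1

Let $k_1=1$, $u_1=-2y_1-z_1$, and $u_2=-3y_2-3\dot y_2-z_2$. The matrices $A_{\mathrm f1}$ and $A_{\mathrm f2}$ have all their eigenvalues at $-1$, and

$$
g_{\mathrm f1}(s)=\frac1{(s+1)^2},\qquad g_{\mathrm f2}(s)=\frac1{(s+1)^3},\qquad
\rho(P)=\frac1{\sqrt2},\qquad \mathcal W^{-1}=\begin{bmatrix}2&1\\2&2\end{bmatrix}.
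$$

Both $H_\infty$ norms equal $1$, so Theorems 2 and 1 apply. For the ramp $\omega(t)=t$, system (13) gives $\psi\to(1,1,0,-2,-3)$ and hence $e\to(-7,-10)$, in agreement with b). For the unbounded signal $\omega(t)=\sqrt{1+t}$, property c) gives $e\to0$.

### 5.2 Example 2

Let $k_1=0$, so that $\mathcal W$ is singular. By Lemma 1, no choice of gains makes the closed-loop matrix Hurwitz. Indeed, $\dot z_1+\dot z_2=(e_1-e_2)+(e_2-e_1)=0$.

## 6 Conclusion

We reproved the five theorems of [1] from two short lemmas. Under Assumptions 1–3 and closed-loop stability, identity (12) makes the coupling matrix invertible and exhibits the tracking error as the output of a stable system driven by $\dot\omega-A_0\omega$. The agent-wise stability conditions follow from one entrywise inequality for an eigenvector.

## Appendices

### Appendix A. The Regulator Equations and the Ultimate Bound

The regulator equations are a consequence of (12). Under the hypotheses of Lemma 1, put $X\triangleq-\varphi(A_{\mathrm c})^{-1}Y$, a formula of the type given in [12]. The upper right block of $M\varphi(M)=\varphi(M)M$ is $A_{\mathrm c}Y=\varphi(A_{\mathrm c})B_{\mathrm c}+YA_0$. Moreover, (12) gives $\mathcal W(C_{\mathrm c}X+D_{\mathrm c})=-SY+SY=0$. Hence

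$$
XA_0=A_{\mathrm c}X+B_{\mathrm c},\qquad C_{\mathrm c}X+D_{\mathrm c}=0 .
$$

The difference $\tilde X$ of two solutions of the first equation satisfies $\varphi(A_{\mathrm c})\tilde X=\tilde X\varphi(A_0)=0$, so $X$ is unique.

In [1], these equations are written for $I_N\otimes A_0$ and the signal $J\omega$, where $J$ is a stack of $N$ copies of $I_q$. If $X_{\mathrm g}$ is their solution, then uniqueness gives $X=X_{\mathrm g}J$, and $\|J\|=\sqrt N$. Since $\mathcal W^{-1}S=C_{\mathrm c}\varphi(A_{\mathrm c})^{-1}$, we also have $h(t)=-C_{\mathrm c}\exp(A_{\mathrm c}t)X$. Thus any estimate $\|\exp(A_{\mathrm c}t)\|\le c\exp(-\alpha t)$ with $\alpha>0$ yields

$$
\kappa\int_0^\infty\|h(t)\|\,\mathrm dt\le \frac{c\,\|C_{\mathrm c}\|\,\|X_{\mathrm g}\|\sqrt N\,\kappa}{\alpha}.
$$

The right side is the constant $b'$ of [1].

### Appendix B. On the Spanning Tree Condition

Suppose that the set $U$ of followers not reachable from the leader is nonempty. For $i\in U$, we have $k_i=0$ and $a_{ij}=0$ for all $j\notin U$. Each row of $I_N-P$ indexed by $U$ is therefore supported in $U$ and has zero sum. These $|U|$ rows lie in a space of dimension $|U|-1$, so $\mathcal W$ is singular. Together with Lemma 1, applied with $\omega=0$, this proves the claim in Remark 2.

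Conversely, suppose that every follower is reachable from the leader. We show that $\rho(P)<1$ by the usual maximum principle. Let $Pv=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$. Among the indices that maximize $|v_i|$, choose one closest to the leader. Then

$$
|v_i|\le\sum_jP_{ij}|v_j|\le\frac{d_i}{d_i+k_i}|v_i| .
$$

This forces $k_i=0$ and $|v_j|=|v_i|$ whenever $a_{ij}>0$. One such $j$ is closer to the leader than $i$, a contradiction. Consequently, as observed in Remark 5 of [1], for such graphs the inequalities in Theorems 2 and 5 hold whenever the $H_\infty$ norms are at most $1$.
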